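# On the Achievability of the Cramér–Rao Bound with One More Measurement than the Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a $K$-sparse vector of length $\beta K$, measured in noise by a random matrix that satisfies the concentration of measure inequality. The Cramér–Rao bound is known to be asymptotically achievable from more than $(9+4\log(\beta-1))K$ measurements. We show that $K+O(1)$ measurements suffice at high signal-to-noise ratio (SNR), for every such ensemble with i.i.d. entries. For Gaussian, sign and ternary matrices, $K+1$ suffice. When the excess $d$ over $K$ is $o(K)$, the SNR we require is $\exp(O(K/d))$, and for $\beta\ge1.2$ the exponent has the optimal order. When $d$ is proportional to $K$, the bound is achievable if and only if the SNR diverges.

## I. Introduction

In noisy compressed sensing one observes
$$y=As+n,\qquad n\sim\mathcal N(0,\sigma^2I_N),$$
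where $A=[a_1,\dots,a_M]$ is an $N\times M$ matrix and $s$ has an unknown support $\tau$ of size $K$. Throughout, $K\to\infty$, $M/K\to\beta>1$ and $K\le N=O(K)$. We write $d=N-K$, and $\alpha=\lim K/N$ when the limit exists. The signal class and the SNR are
$$\mathcal S=\{s:\ |\tau|=K,\ \min_{i\in\tau}|s_i|\ge\mu\},\qquad \gamma=K\mu^2/\sigma^2 .$$
Both $\mu$ and $\sigma$ may depend on $K$.

The matrix is drawn once and shown to the estimator, so $\mathrm{MSE}=\mathbb E_n\|\hat s-s\|^2$ is an average over the noise only. If $\tau$ is also revealed, the least squares estimate $s^\circ$ on $\tau$ is efficient. Its MSE is the Cramér–Rao bound
$$\mathrm{CRB}=\sigma^2\operatorname{Trace}\{(A_\tau^TA_\tau)^{-1}\}.\tag{1}$$
We ask how many measurements are needed to reach (1) without knowing $\tau$.

Building on [3], Babadi, Kalouptsidis and Tarokh [1] gave sufficient conditions for Gaussian matrices. Niazadeh, Babaie-Zadeh and Jutten [2] extended them to matrices satisfying
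$$\mathbb P\{|\,\|Ax\|^2-N\|x\|^2|\ge\epsilon N\|x\|^2\}\le2e^{-Nc_0(\epsilon)}.\tag{2}$$
Their examples are the Gaussian ensemble, the *sign* ensemble (uniform $\pm1$ entries) and the *ternary* ensemble (entries $\pm\sqrt3$ with probability $1/6$ each, and $0$ otherwise). For fixed $\sigma$, both papers require
$$\alpha<\frac1{9+4\log(\beta-1)},\qquad\frac{\gamma}{\sqrt{K\log K}}\to\infty,\qquad\|s\|\le N^{O(1)}.\tag{3}$$
They state the limit of (1) as $\alpha\sigma^2$. By the Marchenko–Pastur and Bai–Yin theorems [25], the limit is in fact $\alpha\sigma^2/(1-\alpha)$, so we always compare with (1) itself.

Several other results bear on the question. Ben-Haim and Eldar [4] treat fixed dimensions and vanishing noise. Ndaoud [5] reaches the oracle risk for sub-Gaussian matrices when $K\log(eM/K)=o(N)$. For Gaussian matrices and a known signal distribution, Wu and Verdú [6] obtain bounded noise sensitivity for every $\alpha<1$. The closest result is that of Rahnama Rad [7]. He recovers the support from Gaussian measurements with $d=o(K)$ at high SNR, and asks for an extension to non-Gaussian matrices.

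The difficulty lies with discrete ensembles. One must control exponentially many nearly square submatrices, and some of them can be exactly singular. The sharp results on such families in [8]–[10] assume entries with a bounded density. For sign matrices, [11] treats the linear independence of sets of $(1-\delta)N$ columns, with $\delta$ fixed.

We take the entries of $A$ to be independent copies of a fixed variable $X$. Then (2) holds exactly when $X$ is sub-Gaussian with mean zero and variance one. (For necessity, test $x=e_1$ and $x=e_1+e_2$. Sufficiency is Bernstein's inequality.) Put
$$p=\max_x\mathbb P\{X=x\},\qquad h(b)=b\log b-(b-1)\log(b-1),$$
so that $\log\binom MK=(h(\beta)+o(1))K$. Logarithms are natural, and $\log(1/0)=\infty$. Our results are as follows.

1. For **every** such ensemble, maximum likelihood achieves (1) if $\gamma\to\infty$ and, for some fixed $\epsilon>0$,
$$d\cdot\min\{\tfrac12\log\gamma,\ K\log(1/p)\}\ge(1+\epsilon)\log\binom MK$$
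(Theorem 3.1). A bounded $d$ is allowed. For fixed $\alpha$, the three conditions (3) reduce to $\alpha<1$ and $\gamma\to\infty$.
2. For laws without atoms, this permits $N=K+1$. For sign matrices, maximum likelihood can fail at $N=K+1$ however high the SNR is. An estimator that first discards supports by an arithmetic test does achieve (1) with $N=K+1$, for both the sign and the ternary ensemble (Theorem 3.2).
3. For fixed $\alpha<1$, the condition $\gamma\to\infty$ is necessary. For $d=o(K)$, it is necessary that $\frac d2\log(1+\gamma)\ge\log\binom MK-K/2-o(K)$ (Theorem 3.3).

Section II proves the random matrix estimate behind these results. It follows Tikhomirov's inversion of randomness [12], which was extended to finitely supported laws in [13]. Lemma 2.2 carries out the averaging step by a Fourier moment computation, and a closely related device appears in Hu, Song and Wu [14]. Restricted invertibility is used much as in Cook [15]. Section III treats the estimation problem, where the arithmetic test rests on a theorem of Nguyen and Wood [16].

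## II. Statement and Proof of the Main Estimate

We write "w.h.p." for "with probability tending to one over $A$". Constants may depend on the law of $X$ and on the bounds for $M/K$ and $N/K$. The space of vectors supported on $\xi$ is $\mathbb R^\xi$. The projector onto the column span of $A_\xi$ is $\Pi_\xi$, and $\Pi_\xi^\perp=I-\Pi_\xi$.

**Definition 2.1.** A $k$-dimensional subspace of $\mathbb R^M$ is *almost coordinate* if it equals $\mathbb R^\xi\oplus\mathbb Ru$, where $|\xi|=k-1$ and $u$ is a unit vector vanishing on $\xi$.

**Theorem 2.1 (Simultaneous invertibility).** *Let $r=N-k+1$ satisfy $1\le r=o(k)$. Let $0<H<H'$ and $\lambda<\log(1/p)$ be constants with $H'/r\le\lambda$. Let $\mathcal F$ be a non-random family of at most $e^{Hk}$ almost coordinate subspaces of dimension $k$. Then w.h.p.*
$$\|Av\|\ge e^{-H'k/r}\sqrt N\,\|v\|\qquad\text{for all }V\in\mathcal F,\ v\in V.$$

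We use the following published facts. Here $Q(Z,a)=\sup_x\mathbb P\{|Z-x|\le a\}$.

- **(F1)** [17], [18]. There are $C_1\ge1$ and $\delta_0>0$ such that w.h.p. $\|A\|\le C_1\sqrt N$, and $\|Av\|\ge\frac12\sqrt N\|v\|$ for all $\delta_0N$-sparse $v$. We work on this event.
- **(F2)** [17]. For $j\le N$, an $N\times j$ matrix of independent copies of $X$ satisfies $\mathbb P\{\sigma_{\min}\le\epsilon(\sqrt N-\sqrt{j-1})\}\le(C\epsilon)^{N-j+1}+e^{-cN}$.
- **(F3)** [19]. If $Z_1,\dots,Z_q$ are independent and $Q(Z_l,a)\le1-c$, then $Q(\sum Z_l,a)\le C/\sqrt{cq}$.
- **(F4)** [20]. If $U$ is $N\times j$ with orthonormal columns and $0<\vartheta<1$, then some set $I$ of $\lfloor\vartheta^2j\rfloor$ rows satisfies $\|U_I^Tz\|\ge(1-\vartheta)\sqrt{j/N}\,\|z\|$ for all $z$.
- **(F5)** [21]. A $K\times K$ matrix $G$ of independent copies of $X$ has $\log(\det G)^2=K\log(K/e)+o(K)$ in probability.

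For a random row $b$ of $A$, let $\Phi_v$ be the characteristic function of $\langle b,v\rangle$, and put
$$\psi_t(v)=\mathbb E\,e^{-\langle b,v\rangle^2/2t^2}=\frac t{\sqrt{2\pi}}\int e^{-t^2\theta^2/2}\Phi_v(\theta)\,d\theta .$$
This is increasing in $t$. If $G$ consists of $j$ independent rows, Markov's inequality gives
$$\mathbb P\{\|Gv\|^2\le at^2\}\le e^{a/2}\psi_t(v)^j.\tag{4}$$

Call a vector *$(\delta,\rho)$-spread* if its distance from the $\delta N$-sparse vectors is at least $\rho$. Let $v$ be such a vector with $\|v\|\le2$. Deleting its $\lfloor\delta N\rfloor$ largest entries leaves norm at least $\rho$ and entries of size at most $2/\sqrt{\delta N}$. Near zero we have $|\mathbb Ee^{i\theta X}|\le e^{-\theta^2/4}$. Hence $|\Phi_v(\theta)|\le e^{-\rho^2\theta^2/4}$ for $|\theta|\le\kappa\sqrt N$, with $\kappa=\kappa(\delta)>0$. It follows that
$$\psi_t(v)\le\frac t2\Big(\frac3\rho+|T_t(v)|\Big),\qquad T_t(v)=\int_{|\theta|>\kappa\sqrt N}e^{-t^2\theta^2/2}\Phi_v(\theta)\,d\theta.\tag{5}$$

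For the rest of the section we assume the hypotheses of Theorem 2.1. We identify $V=\mathbb R^\xi\oplus\mathbb Ru$ with $\mathbb R^k$, on which $A$ acts as $B=[A_\xi,Au]$. The rows of $B$, again denoted $b$, are i.i.d. Their coordinates are independent and uniformly sub-Gaussian, and the first $k-1$ are copies of $X$.

**Lemma 2.2.** *Fix $\kappa,R>0$. For large $k$, uniformly in $V$ and in $t\ge e^{-\lambda k}$,*
$$\operatorname{vol}\{v\in V:\ \|v\|\le2,\ |T_t(v)|>1\}\le e^{-Rk}k^{-k/2}.$$

**Proof.** Fix the last coordinate of $v$, and let the others be independent $\mathcal N(0,1/k)$. Let $q$ be a fixed even integer. For $\theta\in\mathbb R^q$ put
$$F(\theta)=\mathbb E\exp\Big\{-\tfrac12\Big(\sum_{l\le q}\theta_lX_l\Big)^2\Big\},$$
where the $X_l$ are independent copies of $X$.

The number $T_t(v)$ is real. Write its $q$th power as a $q$-fold integral and average over $v$. Each Gaussian coordinate contributes the factor $F(\theta/\sqrt k)\ge0$. The last coordinate contributes a factor of modulus at most one. After rescaling,
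$$\mathbb E\,T_t(v)^q\le k^{q/2}\int_{\min_l|\theta_l|>\kappa}e^{-t^2\|\theta\|^2/2}F(\theta)^{k-1}\,d\theta.\tag{6}$$
By (F3), $F\le C_\kappa/\sqrt q$ on the domain of integration.

Choose $p'\in(p,1)$ and $\epsilon>0$ with $(1-2\epsilon)\log(1/p')\ge\lambda$. Put $j=\lceil(1-\epsilon)k\rceil$, and let $G$ be a $j\times q$ matrix of independent copies of $X$. Let $\Delta_l$ be the distance from its $l$th column to the span of the preceding ones. Then
$$\int_{\mathbb R^q}e^{-t^2\|\theta\|^2/2}F^j\,d\theta=(2\pi)^{q/2}\,\mathbb E\det(t^2I+G^TG)^{-1/2}\le(2\pi)^{q/2}\,\mathbb E\prod_l\frac1{\max(t,\Delta_l)}.\tag{7}$$
The inequality is Gram–Schmidt applied to $G$ stacked on $tI$.

We bound $\Delta_l$ by a quantitative form of Odlyzko's argument [22]. Condition on the preceding columns, and take a minor of largest modulus in a basis matrix of their span. By Cramer's rule, on this span every other coordinate is a combination of the selected ones (fewer than $q$), with coefficients in $[-1,1]$. Given the selected coordinates of column $l$, the event $\Delta_l\le a$ therefore confines each other coordinate to an interval of radius $a\sqrt q$.

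Since $Q(X,a)\downarrow p$ as $a\downarrow0$, we can fix $a=a(q)$ with $Q(X,a\sqrt q)\le p'$. The conditional mean of $1/\max(t,\Delta_l)$ is then at most $1/a+p'^{\,j-q}/t$, which is at most $1/a+1$ for large $k$. So (7) is bounded by a constant $C_q$, and (6) gives
$$\mathbb P\{|T_t(v)|>1\}\le C_q\,k^{q/2}(C_\kappa/\sqrt q)^{k-1-j}.$$
The Gaussian density is at least $k^{k/2}e^{-Ck}$ on the ball of radius 2. Integrate over the last coordinate and choose $q$ large. ∎

**Lemma 2.3.** *There is a constant $C_2$ such that w.h.p., for all $V\in\mathcal F$, all unit $v\in V$ and all $t\ge e^{-\lambda k}$,*
$$\|Av\|\le t\sqrt N\quad\Longrightarrow\quad\psi_t(v)\le C_2t.$$

**Proof.** Apply Lemma A.1 of the Appendix to the subspaces $\mathbb R^J\oplus\mathbb Ru$, where $\mathbb R^\xi\oplus\mathbb Ru\in\mathcal F$, $J\subset\xi$ and $|J|\le N/4$. Let $\eta_0\le1$ be the resulting constant, and put $\rho=\eta_0/(8C_1)$. By the triangle inequality, w.h.p. every unit $v\in V$ with $\|Av\|<\eta_0\sqrt N/2$ has a $(\frac14,2\rho)$-spread restriction to $\xi$.

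Choose a power of two $D\ge1$ such that the event $\mathcal E=\{\|b\|^2\le D^2k\}$ fails with probability at most $e^{-\lambda k}$. Put
$$C_3=1+e^{2D^2}(3/\rho+1).$$
It suffices to prove the implication with constant $C_3$ when $t$ is a power of two, and then to take $C_2=2C_3$.

Suppose it fails for some $v$. Take the largest power of two $t$ with $\psi_t(v)>C_3t$. Then
$$e^{-\lambda k}\le t<\rho/3,\qquad\|Bv\|\le t\sqrt N,\qquad\psi_{2Dt}(v)\le2DC_3t.$$
Let $w\sim\mathcal N(0,t^2I_k/k)$. By Markov's inequality, each of the following holds with probability at least $3/4$ over $w$.

(a) $\|w\|\le2t$.

(b) $\psi_t(v+w)\le12DC_3t$. Indeed, Gaussian integration for each $b$ in $\mathcal E$ gives $\mathbb E_w\psi_t(v+w)\le\psi_{2Dt}(v)+t$.

(c) $\psi_{2t}(v+w)>(3/\rho+1)t$. To see this, tilt the law of $b$ by the density $1_{\mathcal E}e^{-\langle b,v\rangle^2/2t^2}/Z$, where $Z\ge\psi_t(v)-t>(C_3-1)t$. Jensen's inequality under the tilted law gives
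$$\psi_{2t}(v+w)\ge Z\exp\{-\tilde{\mathbb E}\langle b,w\rangle^2/2t^2\},$$
and $\mathbb E_w\tilde{\mathbb E}\langle b,w\rangle^2\le D^2t^2$.

When all three hold, $v'=v+w$ is $(\frac14,\rho)$-spread and $\|Bv'\|\le3C_1t\sqrt N$. By (5), it lies in the non-random set
$$W_t=\{v'\in V:\ \|v'\|\le2,\ |T_{2t}(v')|>1,\ \psi_t(v')\le12DC_3t\}.$$
The density of $w$ is at most $(k/2\pi t^2)^{k/2}$, so
$$\operatorname{vol}\{v'\in W_t:\ \|Bv'\|\le3C_1t\sqrt N\}\ge t^kk^{-k/2}.\tag{8}$$

By (4) and Lemma 2.2, the mean of the left side over $B$ is at most $e^{-Rk}k^{-k/2}(C_4t)^N$, where $C_4$ does not depend on $R$. As $N\ge k$ and $t<1$, the event (8) has probability at most $e^{-Rk}C_4^N$. Sum over the $O(k)$ values of $t$ and over $\mathcal F$, and choose $R$ large. ∎

**Proof of Theorem 2.1.** Fix a small $\epsilon>0$. Put $m=\lceil2\epsilon k\rceil$ and $t=e^{-H'k/r}$, so that $e^{-\lambda k}\le t\to0$.

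By Lemma A.1, w.h.p. every matrix $B'$ made of $\lfloor(1-\epsilon)k\rfloor$ columns of $A$ has $\sigma_{\min}(B')\ge c_\epsilon\sqrt N$. Take such a $B'$ inside $A_\xi$, and apply (F4) to $B'(B'^TB')^{-1/2}$ with $\vartheta^2=1-\epsilon$. For each $V$ this gives a set $I$ of $k-m$ rows with
$$\|B_I^Tz\|\ge\eta\sqrt N\|z\|\quad\text{for all }z,\qquad\eta=\eta(\epsilon)\in(0,1].\tag{9}$$

Put $t_1=t/\eta$ and $t_2=4C_1t_1\sqrt{N/m}$. Whenever $|I|=k-m$ and $B_I$ has full row rank, choose a $t_1$-net of the unit sphere of $\ker B_I$. We can take it to depend on $B_I$ only and to have at most $2m(3/t_1)^{m-1}$ points.

Suppose a unit $v\in V$ has $\|Bv\|\le t\sqrt N$, and let $I$ satisfy (9). Then $v$ is within $t_1$ of $\ker B_I$, and so within $3t_1$ of a net point $v'$. Thus $\|Bv'\|\le t_2\sqrt m$, and Lemma 2.3 gives $\psi_{t_2}(v')\le C_2t_2$.

For fixed $V$ and $I$, the $m+r-1$ rows outside $I$ are independent of the net. Apply (4) to these rows and to each net point with $\psi_{t_2}(v')\le C_2t_2$. The failure probability is at most $o(1)$ plus
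$$e^{Hk}\binom N{m+r-1}2m\Big(\frac3{t_1}\Big)^{m-1}e^{m/2}(C_2t_2)^{m+r-1}\le e^{Hk+C\epsilon\log(1/\epsilon)k}\,t_1^{\,r}.$$
Here $C$ does not depend on $\epsilon$, and $t_1^r=e^{-H'k+o(k)}$. The bound tends to zero when $\epsilon$ is small. ∎

## III. The Cramér–Rao Bound and the Estimators that Achieve It

**Definition 3.1.** An estimator *achieves the bound* on a class of signals if, for every $\epsilon>0$,
$$\sup_s\ \mathbb P_A\{\mathrm{MSE}>(1+\epsilon)\,\mathrm{CRB}\}\to0.$$

By (F1), $\mathrm{CRB}\ge\sigma^2K/\|A\|^2\ge c\sigma^2$. The triangle inequality in $L^2$ therefore gives $\mathrm{MSE}/\mathrm{CRB}\to1$ as soon as
$$\mathbb E_n\|\hat s-s^\circ\|^2=o(\sigma^2).\tag{10}$$

The *maximum likelihood (ML) estimator* minimizes $\|y-Ax\|$ over $K$-sparse $x$. It uses neither $\mu$ nor $\sigma$.

**Theorem 3.1 (Achievability for every ensemble).** *Let $\gamma\to\infty$.*

*(a) The ML estimator achieves the bound on $\mathcal S$ if*
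$$\liminf\ d\cdot\min\Big\{\frac{\log\gamma}{2K},\ \log\frac1p\Big\}>h(\beta).$$

*(b) Suppose that $\beta>2$ and*
$$\liminf\ (N-2K+1)\min\Big\{\frac{\log\gamma}{4K},\ \log\frac1p\Big\}>h(\beta/2).$$
*Then one realization of $A$ serves all signals: for the ML estimator, $\sup_{s\in\mathcal S}|\mathrm{MSE}/\mathrm{CRB}-1|\to0$ in probability.*

**Proof.** *Step 1: a global bound.* In (a), fix any sequence of signals and put $k=K+1$. Let $\mathcal F$ consist of the subspaces $\mathbb R^\xi\oplus\mathbb Rs_{\tau\setminus\xi}$ with $|\xi|=K$ and $\xi\ne\tau$. In (b), put $k=2K$ and let $\mathcal F$ consist of all coordinate subspaces of dimension $k$. In both cases, $x-s$ lies in a member of $\mathcal F$ for every $K$-sparse $x$.

Let $r=N-k+1\le d$. Passing to subsequences, we may assume that $r/K$ converges. We claim that w.h.p.
$$\|A(x-s)\|\ge t\sqrt N\|x-s\|\quad\text{for all $K$-sparse }x,\tag{11}$$
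and in (b) for all $s$ as well, with a non-random $t$ satisfying
$$t\ge e^{-CK},\qquad t^2\gamma\,(d/K)^4\to\infty.\tag{12}$$

If $r/K$ has a positive limit, Lemma A.1 gives a constant $t$. If $r=o(K)$, choose $H<H'<H''$ strictly between the two sides of the hypothesis. Theorem 2.1 applies with $\lambda=(H'/H'')\log(1/p)$, or with $\lambda=H'$ if $p=0$, and gives $t=e^{-H'k/r}$. Eventually $t^2\gamma\ge e^{2(H''-H')k/r}$, which implies (12).

*Step 2: few indices are wrong.* Since $\|A(\hat s-s)\|\le2\|n\|$, (11) gives
$$\|\hat s-s\|\le\frac{2\|n\|}{t\sqrt N},$$
and the same bound holds for $s^\circ$. Let $\Omega=\{\|n\|^2\le R\sigma^2N\}$. Because $t\ge e^{-CK}$, a large constant $R$ makes the contribution of $\Omega^c$ to (10) equal to $o(\sigma^2)$.

Each missed index of $\tau$ adds at least $\mu^2$ to $\|\hat s-s\|^2$. Hence on $\Omega$ the estimate has at most
$$J=\lfloor4RK/(t^2\gamma)\rfloor$$
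nonzero entries outside $\tau$. If $J=0$, then $\hat s=s^\circ$ on $\Omega$, and we are done. Otherwise, (12) gives $1/K\le J/K=o((d/K)^4)$. It follows that $d\to\infty$ and
$$J\log(eM/J)=o(d^3/K^2)=o(d).\tag{13}$$

*Step 3: wrong indices cost little.* Consider the sets $S\supset\tau$ of size $K+J$. By (F2), (13) and a union bound, w.h.p. all of them satisfy $\sigma_{\min}(A_S)\ge cd/\sqrt N$. In (b) we have $N\ge2K$, and Lemma A.1 gives this bound for all $\tau$ at once.

On $\Omega$, one such $S$ contains the support of $\hat s$. Let $\tilde s$ be the least squares estimate on $S$. The residual of $\hat s$ is no larger than that of $s^\circ$, so Pythagoras' theorem gives
$$\|A(\hat s-\tilde s)\|\le\|A(s^\circ-\tilde s)\|=\|(\Pi_S-\Pi_\tau)n\|.$$
The square of the last norm is $\sigma^2$ times a $\chi^2_J$ variable. The maximum of at most $\binom MJ$ such variables has mean at most $CJ\log(eM/J)$. By (13),
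$$\mathbb E_n\big[\|\hat s-s^\circ\|^21_\Omega\big]\le C\sigma^2\frac N{d^2}\,J\log\frac{eM}J=o(\sigma^2).\qquad∎$$

For laws without atoms, part (a) covers $N=K+1$. For sign matrices with $\beta>3$, ML fails there. To see this, take $s=\mu1_\tau$. The entries of $As$ have only $K+1$ possible values, and w.h.p. the largest does not occur. So two entries, say the $i$th and $j$th, are equal.

More than $K$ columns outside $\tau$ w.h.p. have equal $i$th and $j$th entries. By (F2), the first $K$ of them w.h.p. span the hyperplane $\{y_i=y_j\}$, which contains $As$. By symmetry, their residual is smaller than that of $\tau$ with probability $1/2$, whatever the SNR.

This false support has the short integer normal $e_i-e_j$. The next estimator rejects supports with short integer normals. For the sign and ternary ensembles, we rescale so that the entries lie in $\{0,\pm1\}$. This changes $\gamma$ by at most a constant factor.

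**Definition 3.2 (Screened estimator).** Keep only the first $K+1$ rows of $A$ and $y$. If $|\xi|=K$ and $A_\xi$ has rank $K$, let $\pm w_\xi$ be the shortest nonzero integer vectors orthogonal to its columns. Call such a $\xi$ *admissible* if $\|w_\xi\|\ge K^{K/4}$. Select the admissible $\xi$ that minimizes $\|\Pi_\xi^\perp y\|$, and return the least squares estimate on $\xi$ computed from all $N$ rows. Return zero if no set is admissible.

Let $\mathcal S'$ consist of the $s\in\mathcal S$ with $\|s\|\le\exp(e^K)\min_{i\in\tau}|s_i|$.

**Theorem 3.2 (One extra measurement suffices).** *For the sign and ternary ensembles there is a constant $C_\beta$ such that the screened estimator achieves the bound on $\mathcal S'$ whenever $N\ge K+1$ and $\gamma\ge e^{C_\beta K}$.*

**Proof.** Fix a sequence of signals. We may take $\mu=\min_{i\in\tau}|s_i|$. Steps 1 and 2 involve only the first $K+1$ rows, so there we set $N=K+1$.

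*Step 1: $\tau$ is admissible w.h.p.* By the Cauchy–Binet formula,
$$\|w_\tau\|=\det(A_\tau^TA_\tau)^{1/2}/g,$$
where $g$ is the greatest common divisor of the maximal minors of $A_\tau$. By (F5), the numerator is w.h.p. at least $K^{K/2}e^{-CK}$.

We use [16, Theorem 1.1]. Suppose a $j\times(j+1)$ matrix has i.i.d. entries with a fixed bounded integer law that is not constant modulo any prime. Then its cokernel converges in distribution to a probability law on finite abelian groups. In particular the order of the cokernel, which is the gcd of the maximal minors, is bounded in probability.

This applies directly to the ternary $A_\tau^T$. In the sign case, change the signs of rows and columns so that the first row and column consist of ones. Then subtract the first row from the others. This shows that $g=2^{K-1}g'$, where $g'$ is the corresponding gcd for a uniform $K\times(K-1)$ matrix of zeros and ones. In both cases $g\le3^K$ w.h.p., so $\tau$ is admissible.

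*Step 2: separation.* We claim that for some constant $L=L(\beta)\ge1$ and $t=e^{-LK}$, w.h.p.
$$\|\Pi_\xi^\perp As\|\ge t\mu\qquad\text{for all admissible }\xi\ne\tau.\tag{14}$$
Choose $\delta\in(0,1)$ so that at most $e^{K/10}$ sets $\xi$ have $|\tau\setminus\xi|\le\delta K$. For these sets, apply Theorem 2.1 to the subspaces $\mathbb R^\xi\oplus\mathbb Rs_{\tau\setminus\xi}$, with $r=1$, $H=1/10$ and $H'=\lambda=1/5<\log(3/2)$. This gives (14).

Now let $|\tau\setminus\xi|>\delta K$, and condition on an admissible $A_\xi$. Put $w=w_\xi$, $u=w/\|w\|$ and $\ell=\lfloor\delta K/2\rfloor$. Then
$$\|\Pi_\xi^\perp As\|=|Y|,\qquad Y=\sum_{i\in\tau\setminus\xi}s_i\langle u,a_i\rangle .$$
Let $\chi$ be the characteristic function of $\langle u,a_i\rangle$, which is real. Let $\theta\sim\mathcal N(0,1)$, and let $z$ be a sum of $2\ell$ independent random columns. Keeping $2\ell$ factors of the characteristic function of $Y$ and using Hölder's inequality, we get
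$$\begin{aligned}
\mathbb P\{|Y|\le t\mu\}&\le\sqrt e\ \mathbb E_\theta\prod_{i\in\tau\setminus\xi}\chi\Big(\frac{\theta s_i}{t\mu}\Big)
\le\sqrt e\,\max_i\mathbb E_\theta\,\chi\Big(\frac{\theta s_i}{t\mu}\Big)^{2\ell}\\
&=\sqrt e\,\max_i\mathbb E\,e^{-s_i^2\langle u,z\rangle^2/2t^2\mu^2}
\le\sqrt e\ \mathbb E\,e^{-\langle u,z\rangle^2/2t^2}.
\end{aligned}\tag{15}$$
By (F3), $z$ takes no value with probability above $(C/\sqrt\ell)^N$. Its coordinates satisfy $\mathbb Ee^{z_i^2/4K}\le\sqrt2$, so $\mathbb P\{\|z\|>RN\}\le2^{N/2}e^{-R^2N/4}$ for $R\ge1$.

We next count the possible values of $z$. The lattice $\Lambda=\mathbb Z^N\cap w^\perp$ has covolume $\|w\|$ and contains the columns of $A_\xi$. Rounding coefficients at random shows that each point of $w^\perp$ is within $\frac12\sqrt{KN}$ of an integer combination of these columns. So the Voronoi cells of $\Lambda$ have radius at most $N/2$.

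For each integer $\nu$, the integer points with $\langle w,z\rangle=\nu$ form a translate of $\Lambda$. The cells of those with $\|z\|\le RN$ lie in a $K$-dimensional ball of radius $2RN$. Comparing volumes, there are at most $(CR\sqrt K)^K/\|w\|$ such points.

Since $\sum_\nu e^{-\nu^2/(2t^2\|w\|^2)}\le1+3t\|w\|$ and $\xi$ is admissible, we conclude that
$$\mathbb E\,e^{-\langle u,z\rangle^2/2t^2}\le2^{N/2}e^{-R^2N/4}+\Big(\frac{CR}{\sqrt\delta}\Big)^N\big(K^{-K/4}+3t\big).$$
Choose $R$, and then $L$, so large that (15) is eventually at most $3^{-M}$. A union bound over the at most $2^M$ sets $\xi$ proves (14).

*Step 3: the error.* Take $C_\beta=4L+4$. By (14), $\hat s=s^\circ$ unless
$$\|n\|^2\ge t^2\mu^2/4\ge\sigma^2\sqrt\gamma,$$
which has probability at most $2^{N/2}e^{-\sqrt\gamma/4}$.

Every admissible $\xi$ has $\det(A_\xi^TA_\xi)\ge1$ and $\|A_\xi\|\le N$, so $\sigma_{\min}(A_\xi)\ge N^{-K}$. Thus we always have $\|\hat s-s^\circ\|\le2N^K(N\|s\|+\|n\|)$. By the Cauchy–Schwarz inequality,
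$$\mathbb E_n\|\hat s-s^\circ\|^2\le\sigma^2\gamma\exp\{O(K\log K)+2e^K-\sqrt\gamma/8\}.$$
This is $o(\sigma^2)$, because $\sqrt\gamma\ge e^{2K}$. ∎

The following converses apply to all estimators, including those that know $\mu$ and $\sigma$.

**Theorem 3.3 (Necessary conditions).**

*(i) If $K/N\to\alpha\in(0,1)$ and $\gamma\not\to\infty$, no estimator achieves the bound on $\mathcal S$.*

*(ii) If $0\le d=o(K)$ and $\liminf\frac d{2K}\log(1+\gamma)<h(\beta)-\frac12$, no estimator achieves the bound, even on $\mathcal S'$. In particular, $N=K$ never suffices when $\beta\ge1.2$.*

*(iii) For the sign and ternary ensembles, let $r=N-2K+1\ge1$ be fixed, with $r\log(1/p)<\log(\beta/2)$. Then w.h.p. every estimator has $\sup_{s\in\mathcal S}\mathrm{MSE}=\infty$.*

**Proof.** Take $\sigma=1$. In (i) and (ii) we pass to a subsequence on which the hypothesis holds. We may increase $\mu$, since this only shrinks the class.

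(i) Assume that $\gamma$ is a constant larger than $8/(1-\alpha)^2$. Put $j=\lfloor\epsilon K\rfloor$. Fix a set $\tau_0$ of size $K-j$, and $j$ disjoint blocks of size $\lfloor(M-K)/j\rfloor$ outside it. Draw $s$ by the following independent choices:

- in each block, one uniformly chosen entry equals $\mu$;
- each entry on $\tau_0$ has the squared-cosine density on $[\mu,\mu+\ell/\sqrt N]$, whose Fisher information is $4\pi^2N/\ell^2$.

For fixed $\epsilon$ and $\ell$, the support of this prior has bounded diameter. Suppose an estimator achieves the bound, and project it onto the convex hull of that support. Its error is then bounded, so its risk averaged over $s$ and $A$ is at most $\alpha/(1-\alpha)+o(1)$.

Given $A$ and the blocks, the van Trees inequality [23] bounds the risk on $\tau_0$ below by
$$\operatorname{Trace}\{(A_{\tau_0}^TA_{\tau_0}+4\pi^2N\ell^{-2}I)^{-1}\}.$$
By (F2) and the limit of (1), this is w.h.p. at least
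$$\frac\alpha{1-\alpha}-\frac\epsilon{(1-\alpha)^2}-\frac C{\ell^2}-o(1).$$

Given $A$ and all entries outside one block, $y$ carries at most $N\mu^2/2\le\gamma/\alpha$ nats about the position in that block. For small $\epsilon$ the blocks are long, and Fano's inequality gives error probability at least $1/2$. Each block therefore contributes risk at least $\mu^2/4$, for a total of $\epsilon\gamma/4-o(1)$. For large $\ell$, the two contributions add up to more than $\alpha/(1-\alpha)$, a contradiction.

(ii) Increase $\gamma$, if necessary, to $(K/(d+1))^3$. The hypothesis remains true. By (F2), $\mathrm{CRB}/(K\mu^2)\to0$ in probability.

Let $\tau$ be uniform. Let the nonzero entries be independent $\mathcal N(0,\ell^2\mu^2)$ variables conditioned to have modulus at least $\mu$. Then $s\in\mathcal S'$ with probability tending to one. For a large constant $\ell=\ell(\epsilon)$, these entries have variance $v=C_\ell\mu^2$ and differential entropy at least $\frac12\log(2\pi ev)-\epsilon$.

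If the bound is achieved, thresholding $\hat s$ at $\mu/2$ finds $\tau$ up to $o(K)$ errors, with probability tending to one. Fano's inequality then gives
$$I(\tau;y\mid A)\ge(h(\beta)-o(1))K.\tag{16}$$

Let $\mathcal G$ be the event that $\|A_\tau\|_F^2\le(1+\epsilon)NK$ and $\log\det(A_\tau^TA_\tau)\ge K\log(K/e)-\epsilon K$. By the law of large numbers and (F5), $\mathbb P(\mathcal G)\to1$. For $(A,\tau)\in\mathcal G$, split $y$ into $\Pi_\tau y$ and $\Pi_\tau^\perp y$. This shows that its conditional differential entropy is at least
$$\frac K2\log(2\pi Kv)+\frac d2\log(2\pi e)-2\epsilon K.$$
Also $\mathbb E\|y\|^2\le(1+\epsilon)N(Kv+1)$. So the divergence of the conditional law of $y$ from $\mathcal N(0,(Kv+1)I)$ is at most
$$\frac d2\log(1+Kv)+\frac K2\log\Big(1+\frac1{Kv}\Big)+\frac K2+C\epsilon K=\frac d2\log(1+\gamma)+\frac K2+C\epsilon K+o(K).$$
Conditioning on the indicator of $\mathcal G$, we find that $I(\tau;y\mid A)$ exceeds this by at most $\log2+\mathbb P(\mathcal G^c)\log\binom MK=o(K)$. For small $\epsilon$ this contradicts (16). The last assertion holds because $h$ is increasing and $h(1.2)>1/2$.

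(iii) Consider the ternary columns whose first $r$ entries vanish, or the sign columns whose first $r+1$ entries agree. W.h.p. there are $(p^r\beta+o(1))K>2K$ of them, and they lie in a space of dimension $2K-1$. So $Av=0$ for some $v\ne0$ supported in the union of two disjoint $K$-sets $S_1$ and $S_2$.

Take $av_{S_1}$ and $-av_{S_2}$, and replace their zero entries on $S_1$ and $S_2$, respectively, by $\mu$. For large $a$ both vectors belong to $\mathcal S$. The difference of their images does not depend on $a$, while their distance tends to infinity with $a$. The two-point testing bound finishes the proof. ∎

Note that $h(b)<1+\log b$. For sign matrices, Theorems 3.1(b) and 3.3(iii) therefore determine, to within two, the number of measurements with which one realization serves all signals.

## IV. Conclusion

For i.i.d. ensembles satisfying the concentration inequality, the restriction on $\alpha$ in [1] and [2] can be removed. At every fixed $\alpha<1$, the Cramér–Rao bound is achievable exactly when the SNR diverges. At exponentially large SNR, a bounded number of measurements beyond $K$ is enough for every ensemble. One is enough for the three ensembles named in [2].

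Three questions are not settled here. The sufficient constant $h(\beta)$ and the necessary constant $h(\beta)-\frac12$ do not coincide. For laws with atoms other than the sign and ternary laws, we do not cover $1\le d\le h(\beta)/\log(1/p)$. Finally, both estimators search over all supports, as the joint typicality estimator does, and we make no claim about efficient computation.

## Appendix

The following coarse estimate is a standard net argument in the style of [24].

**Lemma A.1.** *For all $L,\epsilon>0$ there is $\eta>0$ with the following property. For any non-random family of at most $e^{LN}$ subspaces of dimension at most $(1-\epsilon)N$, w.h.p. $\|Av\|\ge\eta\sqrt N\|v\|$ on their union.*

**Proof.** Put $\rho=1/(8C_1)$. By (F1), unit vectors that are not $(\delta_0,\rho)$-spread satisfy $\|Av\|\ge\sqrt N/4$. For spread unit vectors and fixed $t$, (5) gives $\psi_t(v)\le2t/\rho$ for large $N$, because $T_t(v)\to0$ uniformly.

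In each subspace, take a maximal $\eta$-separated set of spread unit vectors. It has at most $(3/\eta)^{(1-\epsilon)N}$ points. If a spread unit vector has $\|Av\|\le\eta\sqrt N$, then one of these points has $\|Av'\|\le2C_1\eta\sqrt N$. By (4), the probability that such a point exists is at most
$$e^{LN}(3/\eta)^{(1-\epsilon)N}(4\sqrt e\,C_1\eta/\rho)^N,$$
which tends to zero for small $\eta$. ∎
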